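# A Sharp Worst-Case Threshold for Interior Recirculation in Hyperbolic PIDE–ODE Systems with an Arbitrarily Large Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies cascades of a scalar first-order hyperbolic partial integro-differential equation (PIDE) and an ordinary differential equation (ODE), with distributed interconnection and a known input delay. If the recirculated signal is taken at the outlet, the PIDE is stabilizable whatever its coefficients. We determine how far into the domain this guarantee extends. Given bounds on the two PIDE coefficients and a decay rate, we find a critical position that does not depend on the delay. Below it, every PIDE within the bounds is stabilizable at that rate by state feedback, and so is the cascade under a necessary finite-dimensional condition. Beyond it, some PIDE with polynomial coefficients cannot be stabilized at that rate by any input. When the critical position for finite-time control lies inside the domain, the worst-case cost of bringing the PIDE to rest has exact order one over the distance to it. Finally, every closed set of positions that stays away from the outlet is the set of unstabilizable positions of some smooth plant.

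**Index Terms.** Backstepping-forwarding, interior recirculation, hyperbolic PIDE–ODE system, input delay, fundamental limitations.

## I. Introduction

Transport processes with recycle are commonly modeled by first-order hyperbolic PIDEs. The basic model contains a Volterra integral term with kernel $f$ and a recirculation term $m(x)u(0,t)$ fed from the outlet. Krstic and Smyshlyaev [2] stabilized it in finite time with no restriction on the size of $m$ or $f$. Later designs allow an unknown input delay [3], or several delays in a related PDE–ODE model [4].

Cao, Xu and Liu [1] added an ODE driven by the whole PIDE profile. They combine forwarding with backstepping, and they compensate any known input delay by discontinuous kernels. In their Remark 5 they replace $u(0,t)$ by an interior value $u(x_1,t)$. They observe that the forwarding step survives if a modified kernel problem is solvable, and they leave the stabilizing design open. We show that such a design does not always exist, and we find the exact range in which it is guaranteed.

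The closest earlier results concern Fredholm terms. Bribiesca-Argomedo and Krstic [5] gave designs under sufficient conditions on the kernel. Coron, Hu and Olive [6] proved that finite-time stabilization is equivalent to exact controllability for piecewise $H^1$ kernels. They also gave a smallness condition for the Fattorini–Hautus test, and kernels for which the test fails. Their kernels are functions, so an interior point value is not covered. Designs that assume a spectral test of this kind are available for interconnected hyperbolic systems and integral difference equations [7], [8]. These works do not determine the largest coefficient bounds under which the test must hold. Critical lengths are known for certain $2\times2$ systems under proportional boundary feedback [9], whereas the obstruction found here applies to every input.

The paper makes three contributions.

First, for the class $|m|\le\bar m$, $|f|\le\bar f$ and each decay rate $\omega$, we give the critical position $x^*_\omega$ as the value of an explicit two-variable minimization (Theorem 3). For unit transport speed, $x^*_0=\pi/(2\sqrt{\bar f})$ whenever $\bar m^2\ge\bar f$. In particular, the PIDE is stabilizable for all $m$ and all $x_1$ if $\bar f\le\pi^2/4$, and this constant cannot be increased.

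Second, suppose that the critical position $x^*_\infty$ for finite-time control is less than $1$. As $x_1\uparrow x^*_\infty$, the worst-case cost of steering the PIDE to rest has order $1/(x^*_\infty-x_1)$ (Theorem 4). The lower bound holds for all inputs, and a backstepping-forwarding feedback attains its order.

Third, we characterize the possible sets of unstabilizable positions of a fixed PIDE (Theorem 5). They include intervals and Cantor sets.

These results rest on a stabilizability test and a controller (Theorems 1 and 2), which supply the design left open in [1]. The principle behind the test is the familiar one of Fattorini and Hautus.

Section II states the problem. Section III contains the results, Section IV gives closed-form examples, and Section V concludes. Three proofs are deferred to the Appendix.

*Notation.* $L^2$ and $H^1$ are spaces on $(0,1)$, complexified in spectral arguments. We write $\mathcal T=\{0\le y\le x\le1\}$ and $e_s(x)=e^{sx}$. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$.

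## II. Problem Formulation

For $x_1\in(0,1)$ and $D>0$, consider

$$\dot X(t)=AX(t)+\int_0^1\mathcal B(x)u(x,t)\,dx,\tag{1a}$$
$$u_t(x,t)=u_x(x,t)+m(x)u(x_1,t)+\int_0^xf(x,y)u(y,t)\,dy,\tag{1b}$$
$$u(1,t)=U(t-D).\tag{1c}$$

Here $X\in\mathbb R^n$, and the case $n=0$ is called *the PIDE*. As in [1], the coefficients are real and known, $\mathcal B$ is continuous, $m\in C^1([0,1])$ and $f\in C^1(\mathcal T)$. The delay is represented by

$$Dv_t=v_x,\qquad v(1,t)=U(t),\qquad u(1,t)=v(0,t).\tag{2}$$

For $\bar m,\bar f>0$, let $\mathcal P(\bar m,\bar f)$ be the set of pairs $(m,f)$ with $|m|\le\bar m$ and $|f|\le\bar f$. We also write

$$(\mathcal Vu)(x)=\int_0^xf(x,y)u(y)\,dy,\qquad \mathcal Lu=u'+\mathcal Vu+m\,u(x_1).$$

**Remark 1.** Unit speed is no restriction. For speed $\lambda$, rescale time. This divides $A$, $\mathcal B$, $m$, $f$ and all decay rates by $\lambda$, and it multiplies $D$ by $\lambda$.

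Integration along characteristics turns (1b)–(1c) into a fixed-point equation. It is a contraction in $C([0,1];L^2(0,t_0))$ when $\sqrt{t_0}(\bar m+\bar f)<1$. Iterating gives a unique solution for square-integrable data, and

$$\sup_{t\le T}\|u(\cdot,t)\|_{L^2}+\sup_{x}\|u(x,\cdot)\|_{L^2(0,T)}\le C\big(\|u(\cdot,0)\|_{L^2}+\|u(1,\cdot)\|_{L^2(0,T)}\big),\tag{3}$$

where $C$ depends only on $T,\bar m,\bar f$. Compatible $H^1$ data give $H^1$ solutions. Identities derived for these extend to all solutions by density.

For $0\le\omega<\infty$, system (1) is *$\omega$-stabilizable* if some bounded linear feedback of $(X,u,v)\in\mathbb R^n\times L^2\times L^2$ makes the closed loop exponentially stable with a rate greater than $\omega$. For $\omega=0$ we say *stabilizable*. The pair $(A,B)$ is $\omega$-stabilizable if the spectrum of $A+BK$ lies in $\operatorname{Re}s<-\omega$ for some $K$.

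## III. Main Results

We first identify the modes that the input cannot reach, and we design the controller when there are none. We then determine where such modes can occur.

### A. Hidden Modes

For $s\in\mathbb C$, let $\phi(\cdot,s)$ solve the Volterra problem

$$\phi'(y)=-s\phi(y)+\int_y^{x_1}f(x,y)\phi(x)\,dx,\qquad\phi(x_1)=1,\tag{4}$$

on $[0,x_1]$. Define the entire functions

$$P(s)=1+\int_0^{x_1}m(y)\phi(y,s)\,dy,\qquad Q(s)=\phi(0,s).$$

Integration by parts gives, for $u\in H^1$,

$$\int_0^{x_1}\phi\,(u'+\mathcal Vu-su)\,dx=u(x_1)-Q(s)u(0).\tag{5}$$

Hence, along solutions of (1), the quantity $J(t)=\int_0^{x_1}\phi(x,s)u(x,t)\,dx$ satisfies

$$\dot J=sJ+P(s)u(x_1,t)-Q(s)u(0,t).\tag{6}$$

We call a common zero of $P$ and $Q$ a *hidden mode*. At a hidden mode, $J(t)=e^{st}J(0)$ for every input.

Let $E(\cdot,s)$ solve $E'+\mathcal VE-sE=-Q(s)m$ on $[0,1]$, with $E(0,s)=P(s)$. By (5), $E(x_1,s)=Q(s)$, so $(\mathcal L-s)E=0$. Since $E$ is entire in $s$, we may define

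$$B=\int_0^1E(x,A)\,\mathcal B(x)\,dx.\tag{7}$$

**Theorem 1.** *Let $0\le\omega<\infty$. System (1) is $\omega$-stabilizable if and only if it has no hidden mode with $\operatorname{Re}s\ge-\omega$ and $(A,B)$ is $\omega$-stabilizable. Otherwise, there is an initial state for which no input gives $\|(X,u)(t)\|=o(e^{-\omega t})$.*

*Proof.* See Appendix A. ∎

### B. Backstepping-Forwarding Controller Design

Let $N\in C^1(\mathcal T)$ solve the standard inverse backstepping equations

$$N_x+N_y=-f(x,y)-\int_y^xf(x,\xi)N(\xi,y)\,d\xi,\qquad N(x,0)=0.$$

Successive approximation along characteristics, as in [2], gives $|N|\le e^{\bar f}$. The Volterra operator $(\mathcal Nw)(x)=w(x)+\int_0^xN(x,y)w(y)\,dy$ is invertible, and $(\mathcal Nw)'+\mathcal V\mathcal Nw=\mathcal Nw'$. Put

$$\tilde m=\mathcal N^{-1}m\in C^1,\qquad \ell(w)=(\mathcal Nw)(x_1)=\int w\,d\nu,$$

where $\nu(db)=\delta_{x_1}(db)+N(x_1,b)\,db$ on $[0,x_1]$. With an oriented inner integral, define

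$$(\mathcal Rz)(x)=\int\nu(db)\int_x^b\tilde m(x+b-y)z(y)\,dy,\qquad\mathcal S=\mathcal N(I+\mathcal R).\tag{8}$$

The operator $\mathcal R$ is a nonclassical convolution of the type studied by Dimovski [10]. Its kernel is bounded in terms of $\bar m$ and $\bar f$. It maps $L^2$ into $H^1$, because $\tilde m\in C^1$.

**Lemma 1.** *The following hold.*

*(i) $\mathcal L\mathcal Sz=\mathcal Sz'$ for $z\in H^1$. Moreover, $\ell(e_s)=Q(s)$ and $\mathcal Se_s=E(\cdot,s)$.*

*(ii) The algebraic multiplicity of a nonzero eigenvalue $\mu$ of $\mathcal R$ is at most the number of zeros $s$ of $Q$, counted with multiplicity, at which $P(s)-1=\mu$.*

*Proof.* See Appendix B. ∎

Suppose that there is no hidden mode. Then $-1$ is not an eigenvalue of the compact operator $\mathcal R$, so $\mathcal S$ is invertible. Write

$$(\mathcal Sz)(1)=z(1)+\int_0^1c(y)z(y)\,dy,$$

where $c$ is bounded in terms of $\bar m$ and $\bar f$. Set $z=\mathcal S^{-1}u$ on $(0,1)$. Extend $z$ to $(0,1+D)$ by the Volterra equation

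$$z(1+r)+\int_0^1c(y)z(r+y)\,dy=v(r/D),\qquad0<r<D.\tag{9}$$

Introduce the forwarding variable

$$Z=X+\int_0^1g(x)z(x)\,dx,\qquad g(x)=-\int_x^1e^{A(y-x)}(\mathcal S^*\mathcal B)(y)\,dy,$$

where the adjoint $\mathcal S^*$ acts componentwise. The controller is

$$U=\int_0^1c(y)z(D+y)\,dy+Ke^{A(1+D)}Z+\int_0^{1+D}Ke^{A(1+D-y)}Bz(y)\,dy.\tag{10}$$

**Theorem 2.** *Suppose that there is no hidden mode. For every $D>0$ and $K\in\mathbb R^{1\times n}$, a boundedly invertible transformation maps (1), (2), (10) into*

$$\dot Z=(A+BK)Z+Bw(0,t),\qquad w_t=w_x\ \text{ on }(0,1+D),\qquad w(1+D,t)=0.\tag{11}$$

*The closed loop is exponentially stable if $A+BK$ is Hurwitz. If $n=0$, it is at rest for $t\ge1+D$.*

*Proof.* The map $(X,u,v)\mapsto(Z,z)$ is boundedly invertible. Let $\zeta$ be smooth and put $z(x,t)=\zeta(x+t)$. By Lemma 1(i) and (9), the corresponding pair $(u,v)$ solves (1b) and (2) with

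$$U(t)=\zeta(t+1+D)+\int_0^1c(y)\zeta(t+D+y)\,dy.$$

By density this holds for $\zeta\in L^2_{\rm loc}$. The last display is a Volterra equation for $\zeta$ beyond $1+D$, so each initial state and input arise from exactly one $\zeta$. Thus $z_t=z_x$ along every solution.

Since $g'=\mathcal S^*\mathcal B-Ag$ and $g(1)=0$, integration by parts gives $\dot Z=AZ-g(0)z(0,t)$. Expanding $e^{Ay}$ in its power series and using $\mathcal Se_s=E(\cdot,s)$ shows that $-g(0)=B$. Finally, set

$$w(x)=z(x)-Ke^{Ax}Z-\int_0^xKe^{A(x-y)}Bz(y)\,dy.$$

This transformation is invertible, and differentiation gives (11). The last two assertions follow because $w=0$ for $t\ge1+D$. ∎

With $\alpha(x)=w(x)$ and $\beta(x)=w(1+Dx)$, system (11) is the target system of [1].

### C. The Critical Position

Let $\kappa=\sqrt{\bar f}$, and let $a_\sigma$ be the positive root of $1-\sigma a-a^2$. For $\sigma<2$ and $0\le a<a_\sigma$, define

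$$\Lambda(\sigma,a)=\int_0^a\frac{dp}{1-\sigma p-p^2}+\int_a^\infty\frac{dp}{1-\sigma p+p^2},\tag{12}$$

$$G(\sigma,a)=e^{\sigma\Lambda(\sigma,a)/2}\left(\frac{1-\sigma a+a^2}{1-\sigma a-a^2}\right)^{1/2}.$$

For $\omega\in[0,\infty]$, call $(\sigma,a)$ *feasible* if $\kappa\sigma\ge-\omega$ and $\bar m\,G(\sigma,a)\ge\kappa$. The *critical position* is

$$x^*_\omega=\frac1\kappa\inf\{\Lambda(\sigma,a):(\sigma,a)\text{ is feasible}\}.\tag{13}$$

**Theorem 3.** *Let $\omega\in[0,\infty]$ and $x_1\in(0,1)$.*

*(i) If $x_1<x^*_\omega$, no plant in $\mathcal P(\bar m,\bar f)$ has a hidden mode with $\operatorname{Re}s\ge-\omega$. Hence, for finite $\omega$ and every $D$, system (1) is $\omega$-stabilizable exactly when $(A,B)$ is. For $\omega=\infty$, Theorem 2 applies throughout the class.*

*(ii) If $x_1>x^*_\omega$, some plant in $\mathcal P(\bar m,\bar f)$, with constant $m$ and polynomial $f$, has a real hidden mode $s>-\omega$.*

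The proof uses an extremal function. Let $r_0$ be the first integral in (12). Put $q_*=1$ on $(0,r_0)$ and $q_*=-1$ afterwards. Let $Y$ solve

$$Y''=\sigma Y'+q_*Y,\qquad Y(0)=0,\quad Y'(0)=1.\tag{14}$$

The ratio $p=Y/Y'$ satisfies $p'=1-\sigma p-q_*p^2$. It reaches $a$ at $r_0$ and $+\infty$ at $\Lambda=\Lambda(\sigma,a)$. Thus $Y'>0$ on $[0,\Lambda)$ and $Y'(\Lambda)=0$.

The quantity $e^{-\sigma r}(Y'^2-\sigma YY'-q_*Y^2)$ is constant on each side of $r_0$. It starts at $1$, and at $r_0$ it is multiplied by $(1-\sigma a+a^2)/(1-\sigma a-a^2)$. Therefore $Y(\Lambda)=G(\sigma,a)$.

**Lemma 2.** *Let $\varphi:[0,L]\to\mathbb C$ be Lipschitz, with $\varphi(0)=1$ and $\varphi(L)=0$. Put $\Phi(r)=\int_0^r|\varphi|$. Suppose that $|\varphi'-\hat s\varphi|\le\Phi$ almost everywhere for some $\hat s\in\mathbb C$, and let $\sigma=\operatorname{Re}\hat s$. Then*

$$-L-1/\Phi(L)\le\sigma<2.$$

*Moreover, for some $a\in[0,a_\sigma)$ we have $L=\Lambda(\sigma,a)$ and $\Phi(L)\le G(\sigma,a)$, with equality only if $\Phi=Y$.*

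*Proof.* Apply the inequality $\big||h|'\big|\le|h'|$ to $h=e^{-\hat sr}\varphi$. This gives

$$\Phi''=\sigma\Phi'+q\Phi,\qquad|q|\le1,\qquad\Phi(0)=0,\quad\Phi'(0)=1,\quad\Phi'(L)=0.$$

Integration yields $-\sigma\Phi(L)=1+\int_0^Lq\Phi\le1+L\Phi(L)$, which is the lower bound on $\sigma$.

Up to the first zero of $\Phi'$, the ratio $p=\Phi/\Phi'$ goes from $0$ to $+\infty$ and satisfies $p'\le1-\sigma p+p^2$. If $\sigma\ge2$, the right side has a positive root that $p$ cannot cross. Hence $\sigma<2$ and $L\ge\Lambda(\sigma,0)$. Since $\Lambda(\sigma,a)\to\infty$ as $a\uparrow a_\sigma$, some $a$ satisfies $\Lambda(\sigma,a)=L$.

We now use Sturm's comparison argument. The weighted Wronskian $W=e^{-\sigma r}(\Phi'Y-\Phi Y')$ vanishes at $0$ and at $L$, and

$$W'=e^{-\sigma r}(q-q_*)\Phi Y.$$

Thus $W$ is nonincreasing before $r_0$ and nondecreasing after it, so $W\le0$. Consequently $\Phi/Y$ is nonincreasing, with initial value $1$. This proves the bound and its equality case. ∎

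*Proof of Theorem 3.* (i) Put $L=\kappa x_1$ and $\varphi(r)=\phi(x_1-r/\kappa,s)$. Equation (4) becomes

$$\varphi'(r)=\frac s\kappa\varphi(r)+\int_0^rF(r,\rho)\varphi(\rho)\,d\rho,\qquad F(r,\rho)=-\frac{f(x_1-\rho/\kappa,\;x_1-r/\kappa)}{\kappa^2},\tag{15}$$

with $|F|\le1$. Define

$$\vartheta(s)=\bar m\int_0^{x_1}|\phi(y,s)|\,dy=\frac{\bar m}{\kappa}\Phi(L).$$

Then $|P(s)-1|\le\vartheta(s)$. Lemma 2 and (13) give

$$Q(s)=0,\quad\operatorname{Re}s\ge-\omega,\quad\vartheta(s)\ge1\quad\Longrightarrow\quad x_1\ge x^*_\omega.\tag{16}$$

Every hidden mode has $\vartheta(s)\ge1$. This proves the first claim, and Theorems 1 and 2 give the others.

(ii) Let $k>0$, let $q$ be a polynomial, and let $\Phi$ solve $\Phi''=\sigma'\Phi'+q\Phi$ with $\Phi(0)=0$ and $\Phi'(0)=1$. Take $m$ constant and $f(x,y)=-k^2q(k(x_1-y))$. Substitution in (4), with $s=k\sigma'$, gives

$$\phi(y,s)=\Phi'(k(x_1-y)),\qquad Q(s)=\Phi'(kx_1),\qquad P(s)=1+\frac mk\Phi(kx_1).\tag{17}$$

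Choose a feasible pair with $\Lambda=\Lambda(\sigma,a)<\kappa x_1$. Let $\sigma'>\sigma$ be close to $\sigma$. Choose $q$ with $|q|\le1$ on $[-\kappa,\kappa]$ and close to $q_*$ in $L^1(0,\kappa)$. Then $\Phi$ is close to $Y$ in $C^1$. Since $Y'$ changes sign at $\Lambda$, the function $\Phi'$ has a zero $L'$ close to $\Lambda$.

Set $k=L'/x_1$ and $m=-k/\Phi(L')$. By (17), $s=k\sigma'$ is a hidden mode. For a sufficiently close approximation, $k<\kappa$ and $|m|<\kappa/G(\sigma,a)\le\bar m$. Hence $(m,f)\in\mathcal P(\bar m,\bar f)$, and $s>k\sigma\ge-\omega$. ∎

**Corollary 1.** *We have $x^*_0\ge\pi/(2\kappa)$, with equality if $\bar m\ge\kappa$. For every $\omega\in[0,\infty]$,*

$$x^*_\omega\ge\frac{\sqrt2-1}{\kappa}\ln\Big(1+(1+\sqrt2)\frac{\kappa}{\bar m}\Big),\tag{18}$$

*and the ratio of the two sides tends to $1$ as $\bar m/\kappa\to0$.*

*Proof.* For $\sigma\ge0$, we have $\Lambda(\sigma,a)\ge\Lambda(0,0)=\pi/2$. Since $G(0,0)=1$, the first statement follows.

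Let $\gamma=1+\sqrt2$. On $[0,\Lambda]$ we have $Y''\le2Y'+Y$, so $(Y'+Y/\gamma)'\le\gamma(Y'+Y/\gamma)$. Hence $Y'\le e^{\gamma r}$ and $G\le(e^{\gamma\Lambda}-1)/\gamma$. This proves (18).

Conversely, fix $\sigma\in(0,2)$ and let $\bar m<\kappa$. Choose $a$ so that $r_0=1+a_\sigma\ln(\kappa/\bar m)$. On $(0,r_0)$ we have $Y'\ge1$ and $Y'\ge Y/a_\sigma$, so

$$G\ge Y(r_0)\ge e^{(r_0-1)/a_\sigma}=\kappa/\bar m.$$

The pair is feasible, and $\kappa x^*_\omega\le r_0+\Lambda(\sigma,0)$. Let $\bar m/\kappa\to0$, and then let $\sigma\uparrow2$, so that $a_\sigma\to\sqrt2-1$. ∎

**Remark 2.** Theorem 3 is a worst-case statement. An individual plant may be stabilizable beyond $x^*_\omega$, and Theorem 1 decides whether it is. Theorem 3 makes no claim at the single position $x_1=x^*_\omega$.

### D. Control Cost Near the Critical Position

A hidden mode requires an exact coincidence of zeros. We now show that the obstruction also raises the cost of control before any hidden mode appears.

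Take $n=0$ and fix $T\ge1+D$. For a given plant and initial state, consider the infimum of $\|U\|_{L^2(0,T)}$ over the inputs that give $u(\cdot,T)=v(\cdot,T)=0$. Let $\mathcal C(x_1)$ be the supremum of this quantity over $\mathcal P(\bar m,\bar f)$ and over initial states of norm at most $1$.

**Theorem 4.** *Suppose that $x^*_\infty<1$. There are $C_1,C_2>0$, depending only on $\bar m,\bar f,D,T$, such that*

$$\frac{C_1}{x^*_\infty-x_1}\le\mathcal C(x_1)\le\frac{C_2}{x^*_\infty-x_1}$$

*for all $x_1<x^*_\infty$ sufficiently close to $x^*_\infty$. The feedback (10) satisfies the upper bound.*

The upper bound depends on the fact that at most one mode can be nearly hidden. This must hold uniformly over a class with no bound on derivatives.

**Lemma 3.** *Suppose that $x^*_\infty<1$. There is $\varepsilon\in(0,1)$, depending only on $\bar m,\bar f$, with the following property. For every $x_1<x^*_\infty$ and every plant in $\mathcal P(\bar m,\bar f)$, all zeros of $Q$ satisfy $\vartheta(s)\le x_1/x^*_\infty$. At most one of them, counted with multiplicity, satisfies $\vartheta(s)>1-\varepsilon$.*

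*Proof.* See Appendix C. ∎

*Proof of Theorem 4.* Put $\delta=x^*_\infty-x_1$. All constants below are independent of $x_1$ and of the plant.

First, we prove the upper bound. Let $\mu_j$ be the nonzero eigenvalues of $\mathcal R$, repeated by algebraic multiplicity. We use the Schur and Carleman inequalities for Hilbert–Schmidt operators [11, Sec. XI.6]:

$$\sum_j|\mu_j|^2\le\|\mathcal R\|^2_{\rm HS},\qquad\|(I+\mathcal R)^{-1}\|\le\frac{\exp\big(\tfrac12(1+\|\mathcal R\|^2_{\rm HS})\big)}{\prod_j|(1+\mu_j)e^{-\mu_j}|}.$$

By Lemmas 1 and 3, all but at most one of the $\mu_j$ satisfy $|\mu_j|\le1-\varepsilon$. The power series of the logarithm bounds each corresponding factor below by $\exp(-|\mu_j|^2/\varepsilon)$. The remaining factor is at least $(1-x_1/x^*_\infty)/e$.

Since $\|\mathcal R\|_{\rm HS}$ and $\|\mathcal N^{-1}\|$ are uniformly bounded, $\|\mathcal S^{-1}\|\le C/\delta$. By (9), $\|z(\cdot,0)\|_{L^2(0,1+D)}\le C/\delta$. Under (10), $z$ is transported with zero inflow. Hence $|U(t)|\le C/\delta$, and the state vanishes at time $T$.

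Second, we prove the lower bound. Choose a pair that is feasible for $\omega=\infty$ and satisfies $\Lambda(\sigma,a)\le\kappa(x^*_\infty+\delta)$. Then $0<\Lambda-\kappa x_1\le2\kappa\delta$. Lemma 2, applied to $Y'$, bounds $|\sigma|$ uniformly. So $Y$, $Y'$ and $Y''$ are uniformly bounded on $[0,\Lambda]$, and

$$|Y'(\kappa x_1)|+|1-Y(\kappa x_1)/G(\sigma,a)|\le C\delta.$$

Use (17) with $k=\kappa$, $\sigma'=\sigma$ and $m=-\kappa/G(\sigma,a)$. Take $|q|\le1$ on $[-\kappa,\kappa]$, with $q$ sufficiently close to $q_*$ in $L^1$. This gives a plant in the class for which

$$|P(s)|+|Q(s)|\le C\delta\qquad\text{at }s=\kappa\sigma.$$

For small $\delta$, we have $|P(s)-1|\ge1/2$, and so $\|\phi\|_{L^2(0,x_1)}\ge1/(2\bar m)$.

Start from $v=0$ and $u=\phi/\|\phi\|_{L^2(0,x_1)}$, extended by zero. If an input gives $u(\cdot,T)=0$, then (6) and (3) yield

$$\frac1{2\bar m}\le J(0)=-\int_0^Te^{-st}\big[P(s)u(x_1,t)-Q(s)u(0,t)\big]dt\le C\delta\big(1+\|U\|_{L^2(0,T)}\big).$$

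For small $\delta$, this is the lower bound. ∎

### E. The Set of Unstabilizable Positions

**Theorem 5.** *Let $\mathcal E\subset(0,1)$. There is a pair $(m,f)$ whose PIDE fails to be stabilizable exactly for $x_1\in\mathcal E$ if and only if $\mathcal E$ is relatively closed in $(0,1)$ and bounded away from $0$. The pair can be chosen of class $C^\infty$.*

*Proof.* Fix $(m,f)$. Its unstabilizable positions are bounded away from $0$ by Corollary 1. By Lemma 1(i) and integration by parts,

$$e^{-sx_1}Q(s)=1+\int_0^{x_1}N(x_1,y)e^{-s(x_1-y)}dy=1+O(1/|s|)$$

in $\operatorname{Re}s\ge0$, uniformly in $x_1$. The hidden modes in this half-plane therefore lie in a fixed compact set. Since $P$ and $Q$ are continuous in $(x_1,s)$, the set of unstabilizable positions is relatively closed.

Conversely, the empty set is realized by $m=0$. Otherwise, let $d=\frac12\inf\mathcal E$. Take smooth probability densities $b_1$ and $b_2$ supported in $(d/2,d)$ and $(0,d/2)$, respectively. Put

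$$f(x,y)=\chi\, b_1(x)b_2(y),\qquad\Theta(s)=\iint b_1(x)b_2(y)e^{-s(x-y)}\,dx\,dy.$$

We choose $\chi>1$ so that $1-\chi\Theta$ has exactly one zero in $\operatorname{Re}s\ge0$. On $[0,\infty)$, the function $\Theta$ decreases strictly from $1$ to $0$, which gives one real zero $s_0>0$. For $0<|\operatorname{Im}s|\le\pi/d$, the value $\Theta(s)$ is not real. On the set $\operatorname{Re}s\ge0$, $|\operatorname{Im}s|\ge\pi/d$, we have $|\Theta|<1$ and $\Theta\to0$ at infinity, so the supremum of $|\Theta|$ is less than $1$. Any $\chi>1$ close enough to $1$ therefore works.

Choose $h\in C^\infty([0,1])$ with $h=0$ on $[0,d]$ and $\{h=1\}=\overline{\mathcal E}$. This is possible because every closed set is the zero set of a smooth nonnegative function. Set $m=s_0h-h'$.

If $x_1\le d$, then $P\equiv1$ and there is no hidden mode. If $x_1>d$, equation (4) gives $\phi(y,s)=e^{s(x_1-y)}$ for $y\ge d/2$. It follows that

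$$Q(s)=e^{sx_1}(1-\chi\Theta(s)),\qquad P(s_0)=1-h(x_1).$$

Thus a hidden mode with $\operatorname{Re}s\ge0$ exists exactly when $x_1\in\mathcal E$. Theorem 1 completes the proof. ∎

## IV. Examples

The plant simulated in [1] has $m(x)=-3.75x$, $f(x,y)=x+y$ and a harmonic oscillator as its ODE. Here $\bar f=2<\pi^2/4$, so $x^*_0>1$. The PIDE remains stabilizable for every interior position and every delay. The cascade is stabilizable exactly when the vector $B$ in (7) is nonzero.

Next, let $\kappa>\pi/2$ and take $f=\kappa^2$, $m=-\kappa$ and $x_1=\pi/(2\kappa)$. Then

$$\int_0^{x_1}\sin(\kappa x)\,u(x,t)\,dx$$

is conserved under every input. This plant attains the first bound in Corollary 1.

Finally, consider

$$u_t=u_x-\sqrt2\,\pi e^{-3\pi/4}\,u(\tfrac34,t)+2\pi^2\int_0^xu(y,t)\,dy,$$

whose recirculation coefficient is about $-0.42$. It corresponds to $(\sigma,a)=(\sqrt2,0)$. Direct differentiation shows that

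$$\int_0^{3/4}e^{-\pi x}\sin(\pi x)\,u(x,t)\,dx$$

equals $e^{2\pi t}$ times its initial value, whatever the input. With $u(0,t)$ in place of $u(\frac34,t)$, the same equation is stabilized in finite time by the design of [1].

## V. Conclusion

The backstepping-forwarding result of [1] extends to interior recirculation up to an explicit position, which depends on the coefficient bounds and the decay rate but not on the delay. Beyond that position, no method covers the whole coefficient class. For finite-time control of the PIDE, the worst-case cost grows as the reciprocal of the distance to an interior critical position. The corresponding threshold for several recirculation points remains open.

## VI. Appendix

### A. Proof of Theorem 1

We first show that if $s$ is not hidden, then $\mathcal L-s:H^1\to L^2$ is onto and its kernel is spanned by $E(\cdot,s)$. For $h\in L^2$ and scalars $c_0,c_1$, the Volterra problem

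$$u'+\mathcal Vu-su=h-c_1m,\qquad u(0)=c_0,$$

has a unique solution. The solutions of $(\mathcal L-s)u=h$ are exactly those obtained in this way with $u(x_1)=c_1$. By (5), that condition reads

$$P(s)c_1-Q(s)c_0=\int_0^{x_1}\phi h\,dx.$$

The claim follows. Note also that for every row vector $\eta$ with $\eta A=s\eta$, formula (7) gives

$$\eta B=\eta\int_0^1\mathcal B(x)E(x,s)\,dx.\tag{19}$$

*Necessity.* A hidden mode with $\operatorname{Re}s\ge-\omega$ prevents the stated decay, by (6). Suppose that there is none and that $(A,B)$ is not $\omega$-stabilizable. Then $\eta A=s\eta$ and $\eta B=0$ for some $\eta\ne0$ and some $s$ with $\operatorname{Re}s\ge-\omega$.

By (19), the functional $u\mapsto\eta\int\mathcal Bu$ vanishes on $\ker(\mathcal L-s)$. By the open mapping theorem, it equals $-\int\varrho\,(\mathcal L-s)u$ for some $\varrho\in L^2$. Then $\eta X+\int\varrho u$ equals $e^{st}$ times its initial value for every input.

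*Sufficiency.* We use modal decomposition and predictor feedback [12]. Define

$$\mathcal A(X,u)=\Big(AX+\int_0^1\mathcal Bu,\ \mathcal Lu\Big)\quad\text{on }\mathbb C^n\times H^1.$$

Its restriction $\mathcal A_0$ to $u(1)=0$ generates the open-loop semigroup. With zero inflow and $\Gamma=m\,u(x_1,t)+\mathcal Vu$,

$$u(x,1)=\int_0^{1-x}\Gamma(x+\tau,1-\tau)\,d\tau.$$

By (3) and the $C^1$ regularity of $m$ and $f$, both $\Gamma_x$ and $\Gamma(1,\cdot)$ are square integrable, with norms controlled by the initial state. Hence $u(\cdot,1)$ is bounded in $H^1$, and $e^{\mathcal A_0}$ is compact.

For an eventually compact semigroup, the spectrum of the generator in $\operatorname{Re}s\ge-\omega$ consists of finitely many eigenvalues of finite multiplicity. If $\Pi$ is their spectral projection, then $e^{t\mathcal A_0}(I-\Pi)$ decays at a rate greater than $\omega$ [13, Sec. V.3].

Let $A_+$ be the restriction of $\mathcal A_0$ to the range of $\Pi$. The map $\Pi\mathcal A-A_+\Pi$ vanishes when $u(1)=0$, so it equals $b_+u(1)$ for some vector $b_+$. Thus $\xi=\Pi(X,u)$ satisfies

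$$\dot\xi=A_+\xi+b_+U(t-D).$$

Suppose that $(A_+,b_+)$ is not controllable. Composing an uncontrollable left eigenvector with $\Pi$ gives a nonzero functional $\eta X+\int\varrho u$ that annihilates the range of $\mathcal A-s$, where $\operatorname{Re}s\ge-\omega$. Testing with $(X,0)$ gives $\eta A=s\eta$. Testing with $(0,E(\cdot,s))$ gives $\eta B=0$, by (19). Hence $\eta=0$. Then $\varrho$ annihilates the range of $\mathcal L-s$, so $\varrho=0$, a contradiction.

The pair $(A_+,b_+)$ is therefore controllable, and it is real in a suitable basis. With a suitable $K_+$, the feedback

$$U(t)=K_+\Big(e^{A_+D}\xi(t)+\int_{t-D}^te^{A_+(t-\tau)}b_+U(\tau)\,d\tau\Big)$$

makes $\xi$ and $U$ decay at any prescribed rate. Over each unit time interval, $(I-\Pi)(X,u)$ evolves by $e^{\mathcal A_0}(I-\Pi)$, up to a term bounded by a constant times the $L^2$ norm of the inflow on that interval. It therefore decays at a rate greater than $\omega$. ∎

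### B. Proof of Lemma 1

(i) The inner integral in (8) equals $\int_x^b\tilde m(\xi)z(x+b-\xi)\,d\xi$. It is antisymmetric in $(x,b)$, which gives the first identity below. Differentiation in $x$ gives the second, for $z\in H^1$:

$$\ell(\mathcal Rz)=0,\qquad(\mathcal Rz)'=\mathcal Rz'-\tilde m\,\ell(z).\tag{20}$$

Since $\mathcal L\mathcal Nw=\mathcal N(w'+\tilde m\,\ell(w))$, taking $w=z+\mathcal Rz$ gives $\mathcal L\mathcal Sz=\mathcal Sz'$.

Applying (5) to $\mathcal Ne_s$ gives $\ell(e_s)=Q(s)$. Next let $w(b)=\int_0^b\tilde m(\xi)e^{s(b-\xi)}d\xi$. Then $w'-sw=\tilde m$ and $w(0)=0$, so applying (5) to $\mathcal Nw$ gives

$$(\mathcal Re_s)(0)=\ell(w)=P(s)-1.\tag{21}$$

Thus $\mathcal Se_s$ lies in $\ker(\mathcal L-s)$ and takes the values $P(s)$ at $0$ and $Q(s)$ at $x_1$. It therefore solves the initial value problem that defines $E(\cdot,s)$.

(ii) We use an invariant-subspace argument, as in [6, Lemma 2.2]. Let $\mathcal W$ be the generalized eigenspace of $\mu\ne0$. It is finite-dimensional and $\mathcal R\mathcal W=\mathcal W$, so $\mathcal W\subset H^1\cap\ker\ell$. By (20), for $z\in\mathcal W$ and every $k$,

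$$\big((\mathcal R-\mu)^kz\big)'=(\mathcal R-\mu)^kz'.$$

Hence $\mathcal W$ is invariant under differentiation. It has a basis of functions $x^ie^{sx}$, $0\le i<d_s$, for finitely many $s$.

Since $Q^{(i)}(s)=\ell(x^ie^{sx})=0$, each such $s$ is a zero of $Q$ of order at least $d_s$. By (20) and (21), $\mathcal Re_s=(P(s)-1)e_s$ at a zero of $Q$. Therefore $P(s)-1=\mu$. ∎

### C. Proof of Lemma 3

Let $Q(s)=0$. By (16), $\vartheta(s)<1$. Put $k=1/\vartheta(s)$. The plant also belongs to $\mathcal P(k\bar m,k^2\bar f)$, whose critical position for $\omega=\infty$ is $x^*_\infty/k$ by (13). Applying (16) in this class gives $x_1\ge\vartheta(s)x^*_\infty$. This is the first assertion.

Suppose that the second assertion fails. Then there are plants and positions, indexed by $j$, such that $Q_j$ has two zeros $s_j,s_j'$ with $\vartheta_j(s_j)\to1$ and $\vartheta_j(s_j')\to1$. The two zeros are either distinct or a multiple zero. By the first assertion, the positions tend to $x^*_\infty$. Put $L=\kappa x^*_\infty$. Extend the kernels $F_j$ of (15) by zero to the triangle $0<\rho<r<L$.

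*Step 1: passage to a limit.* Write $s_j/\kappa=\sigma_j+i\tau_j$. By Lemma 2, the sequence $\sigma_j$ is bounded. The functions $\psi_j=e^{-i\tau_jr}\varphi_j$ satisfy

$$\psi_j'=\sigma_j\psi_j+\int_0^r\tilde F_j(r,\rho)\psi_j(\rho)\,d\rho,\qquad\tilde F_j=F_je^{-i\tau_j(r-\rho)}.$$

By Gronwall's inequality they are uniformly bounded and uniformly Lipschitz. Along a subsequence, $\sigma_j\to\sigma$, $\psi_j\to\psi$ uniformly, and $\tilde F_j\to F$ weakly in $L^2$, with $|F|\le1$. The limit satisfies

$$\psi'=\sigma\psi+\int_0^rF\psi\,d\rho,\qquad\psi(0)=1,\quad\psi(L)=0,\quad\int_0^L|\psi|=\kappa/\bar m.$$

Lemma 2 gives $L=\Lambda(\sigma,a)$ and $G(\sigma,a)\ge\kappa/\bar m$. If this inequality were strict, a small decrease of $\sigma$ would keep the pair feasible and strictly decrease $\Lambda$, contrary to (13). The equality case of Lemma 2 now gives $|\psi|=Y'$.

*Step 2: strong convergence of the kernels.* On $[0,L)$, write $\psi=Y'e^{i\theta}$ with $\theta(0)=0$. Substituting this and using (14) gives

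$$q_*(r)Y(r)+iY'(r)\theta'(r)=\int_0^rF(r,\rho)e^{i(\theta(\rho)-\theta(r))}Y'(\rho)\,d\rho.$$

The right side has modulus at most $Y(r)$, and $|q_*|=1$. Hence $\theta\equiv0$ and $F(r,\rho)=q_*(r)$ almost everywhere.

Since $|\tilde F_j|\le1=|F|$, the weak convergence is strong in $L^2$. The kernels $F_j$ are real. Therefore $|F_j|\to1$ and $F_j\sin(\tau_j(r-\rho))\to0$ in $L^2$, which forces $\tau_j\to0$. Consequently, $s_j\to\kappa\sigma$ and $F_j\to q_*$ in $L^2$.

*Step 3: simplicity.* Let $Y_{\hat s}$ solve (14) with $\hat s\in\mathbb C$ in place of $\sigma$, keeping $q_*$ fixed. By Gronwall's inequality,

$$Q_j(\kappa\hat s)\to Q_*(\hat s):=Y'_{\hat s}(L)$$

locally uniformly in $\hat s$. Integrating the derivative of $e^{-\sigma r}(Y'_{\hat s}Y-Y_{\hat s}Y')$ gives

$$e^{-\sigma L}Y(L)\,Q_*(\hat s)=(\hat s-\sigma)\int_0^Le^{-\sigma r}Y'_{\hat s}(r)Y(r)\,dr.\tag{22}$$

At $\hat s=\sigma$ the integral is positive, so $\sigma$ is a simple zero of $Q_*$.

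Apply Steps 1 and 2 to $s_j'$ along a further subsequence. The kernels $F_j$ are the same, and so is their limit $q_*$. We obtain $s_j'\to\kappa\sigma'$, where $\sigma'$ is a real zero of $Q_*$ and $Y'_{\sigma'}>0$ on $[0,L)$. Equation (22) gives $\sigma'=\sigma$. Thus two zeros of $Q_j(\kappa\,\cdot)$, counted with multiplicity, converge to a simple zero of $Q_*$. This contradicts Hurwitz's theorem. ∎
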